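# A Short Proof of Asymptotic Normality for Least Squares Variance Estimators in Heteroscedastic Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

Zhou, Cheng, and Tong (2014) introduced an intercept estimator and a slope estimator of the error variance when the variance ratios are known. They derived the asymptotic normality of the first from a limit theorem for quadratic forms. We give a short proof of their theorem, over its whole stated range, from one identity and Lindeberg's theorem. As in their work, the standardized errors are i.i.d. with a finite fourth moment. The proof covers both estimators, any ordered design, and any mean function of bounded variation. It requires that the number of lags $m$ and the largest normalized variance $M$ satisfy $m\to\infty$, $m=o(n^{1/2})$, and $mM^2=o(n)$. For a mean with bounded second derivative and an equally spaced design, the same identity also gives their bias and variance results.

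## 1. Introduction

Suppose that we observe

$$y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i=\sqrt{c_i}\,\eta_i,\qquad i=1,\ldots,n, \tag{1}$$

at points $0\le x_1\le\cdots\le x_n\le1$. The function $f$ is unknown, and the $c_i$ are known positive numbers with $\sum_i c_i=n$. The $\eta_i$ are i.i.d. with mean zero, variance $\sigma^2>0$, and fourth moment $\gamma_4\sigma^4<\infty$. The $x_i$ and $c_i$ may depend on $n$, while $f$ and the law of $\eta_1$ are fixed. The parameter of interest is $\sigma^2$.

For equal variances, Rice [1] estimated $\sigma^2$ from squared first differences. Müller and Stadtmüller [2] and Tong and Wang [3] reduced the bias by fitting a regression to the Rice estimators at lags $1,\ldots,m$. Tong et al. [4] obtained the asymptotic normality of the estimator in [3] under a sixth moment condition, using a limit theorem for Toeplitz quadratic forms.

Zhou et al. [5] adapted the method to model (1). Their main result [5, Theorem 4] states that their intercept estimator is asymptotically normal if $f''$ is bounded, $\max_i c_i=O(n^s)$ with $0<s<1/4$, and $m=n^r$ with $0<r<1/2$. Theirs is the only proof of this result known to us. It writes the estimator as a quadratic form in a banded matrix and bounds the terms involving $f$ by Taylor expansions. It then compares the spectral and Euclidean norms of the rescaled matrix in order to apply a theorem of Bhansali et al. [6]. As written, it uses equal spacing, and its last step uses $r>s$ and $r+s<1/2$, which do not follow from the stated ranges.

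We work with one lag at a time. Up to small boundary and trend terms, each normalized Rice estimator equals $n^{-1}\sum_i\varepsilon_i^2$ plus a sum of cross products. The cross products at different lags are orthogonal, so they average out. What remains is a sum of independent variables. This proof of normality needs no matrix, no Taylor expansion, and no limit theorem for dependent variables.

Several of the ideas have earlier sources. Isolating a linear term and bounding the rest in mean square is Hoeffding's projection method [7]. Müller et al. [8] approximated a different difference-based estimator by the average squared error, for random design and equal variances. Covariances between lags were computed for equal variances in [4] and, in a particularly clean circular form, by Hao et al. [9]. The limit theorem for weighted i.i.d. sums that we deduce from Lindeberg's theorem is that of Hájek and Šidák [10]. Our contribution is a short execution of this approach under unequal and possibly unbounded variances.

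Section 2 defines the estimators, and Section 3 states the results. Section 4 contains closing remarks, and Section 5 gives the proofs. No result of [5] is used in them.

## 2. Methodology

Throughout, $4\le m\le n/2$ and $1\le k\le m$. Let

$$B_k=\{1,\ldots,k\}\cup\{n-k+1,\ldots,n\},\qquad \rho_k=\frac1n\sum_{i\in B_k}c_i\in[0,1].$$

Among the pairs $(i-k,i)$ with $k<i\le n$, each index in $B_k$ occurs once and every other index occurs twice. Hence

$$a_k:=\frac{\sum_{i=k+1}^n(c_i+c_{i-k})}{2(n-k)}=\frac{n(2-\rho_k)}{2(n-k)}\in\left[\frac12,2\right]. \tag{2}$$

The responses and regressors of [5] are

$$z_k=\frac{1}{n(2-\rho_k)}\sum_{i=k+1}^n(y_i-y_{i-k})^2,\qquad t_k=\frac{k^2}{n^2a_k}. \tag{3}$$

Thus $a_kz_k$ is the lag-$k$ Rice estimator.

Given positive weights $u_1,\ldots,u_m$ with sum one, put $\bar t=\sum_ku_kt_k$ and $v=\sum_ku_k(t_k-\bar t)^2$. The weighted least squares line through the points $(t_k,z_k)$ has intercept

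$$\sum_{k=1}^mp_kz_k,\qquad p_k=u_k\left\{1-\frac{\bar t\,(t_k-\bar t)}{v}\right\}, \tag{4}$$

and the coefficients satisfy

$$\sum_kp_k=1,\qquad \sum_kp_kt_k=0. \tag{5}$$

Let $w_k=(n-k)/N$, where $N=\sum_{k=1}^m(n-k)$. The *intercept estimator* $\widehat\sigma_1^2$ is (4) with $u_k=w_k$. The *slope estimator* $\widehat\sigma_2^2$ is the value of $\beta_1$ obtained by minimizing

$$\sum_kw_k\left(a_kz_k-\beta_1a_k-\beta_2\frac{k^2}{n^2}\right)^2=\sum_kw_ka_k^2(z_k-\beta_1-\beta_2t_k)^2.$$

It is therefore (4) with $u_k$ proportional to $w_ka_k^2$.

Finally, let $\widetilde p_k$ be the coefficients of $\widehat\sigma_1^2$ computed with every $c_i$ replaced by 1. The estimator of Tong and Wang is $\widehat\sigma_{\rm TW}^2=\sum_k\widetilde p_ka_kz_k$.

## 3. Main Results

Write $\|X\|=(EX^2)^{1/2}$, and set

$$M=\max_ic_i,\qquad S=\sum_ic_i^2,\qquad \delta=\frac Sn,\qquad \tau=\sigma^2\sqrt{\gamma_4-1},\qquad L=\sum_{i=1}^n(\varepsilon_i^2-c_i\sigma^2).$$

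Then $n\le S\le nM$ and $\|L\|=\tau\sqrt S$. The first result is a finite sample comparison of the estimators with $L$.

**Theorem 1.** *In model (1), let $f$ have total variation $V<\infty$, and let $4\le m\le n/2$. There is an absolute constant $K$ such that, for $j=1,2$,*

$$\left|E\widehat\sigma_j^2-\sigma^2\right|\le \frac{KV^2m}{n}, \tag{6}$$

$$\left\|n\left(\widehat\sigma_j^2-E\widehat\sigma_j^2\right)-L\right\|\le K\left\{2\sigma^2\sqrt{\frac Sm}+(3\tau+4\sigma V)M\sqrt m\right\}. \tag{7}$$

**Theorem 2.** *In model (1), let $f$ have bounded variation. If $m\to\infty$, $m=o(n^{1/2})$, and $mM^2=o(n)$, then, for $j=1,2$,*

$$\sqrt{\frac n\delta}\left(\widehat\sigma_j^2-\sigma^2\right)\xrightarrow{d}N\left(0,(\gamma_4-1)\sigma^4\right). \tag{8}$$

*In particular, (8) holds if $f''$ is bounded, $M=O(n^s)$ with $0<s<1/4$, and $m=\lfloor n^r\rfloor$ with $0<r<1/2$.*

The last assertion with $j=1$ is Theorem 4 of [5]. If $\gamma_4=1$, the limit is the point mass at zero.

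The next result is not needed for Theorem 2. It shows that the same argument accounts for the other three theorems of [5].

**Theorem 3.** *In model (1), let $x_i=i/n$, let $f''$ be bounded, and let $m\to\infty$ with $m=o(n)$.*

*(a) For $j=1,2$, $\operatorname{Bias}(\widehat\sigma_j^2)=O(m^3/n^3)$, whereas*

$$\operatorname{Bias}(\widehat\sigma_{\rm TW}^2)=\left(\sum_k\widetilde p_ka_k-1\right)\sigma^2+O\left(\frac{m^3}{n^3}\right)=O\left(\frac{mM}n\right).$$

*Both $O(m^3/n^3)$ terms vanish for every $m$ when $f$ is linear.*

*(b) Each of the three estimators has variance $O(M/n)$.*

*(c) If $M=O(1)$, each has variance $\delta\tau^2/n+o(1/n)$.*

In [5], part (c) is stated with constants $C_1$ and $C_2$ in place of $\delta$. We check in Section 5.3 that both equal $\delta+o(1)$. For equal variances, the bias order in (a) is known; see [4, Appendix B].

## 4. Conclusion

The proof of normality uses only two facts about the least squares fit: its coefficients sum to one, and each is $O(1/m)$. Theorem 2 therefore holds for every deterministic linear combination of $z_1,\ldots,z_m$ with these properties.

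Each growth condition has a clear role. The condition $m\to\infty$ removes the cross products, and $m=o(n^{1/2})$ removes the bias. The condition $mM^2=o(n)$ removes the other remainder terms and implies Lindeberg's condition. We have not tried to make $K$ small, so Theorem 1 is not intended as a numerical error bound.

## 5. Proofs

We need one deterministic lemma. As in the proof of [5, Lemma 5], the point is to bound $v$ from below using two-sided bounds on $a_k$. The pairwise formula for a variance does this directly.

**Lemma 4.** *For $4\le m\le n/2$ and either $\widehat\sigma_1^2$ or $\widehat\sigma_2^2$, we have $v>0$ and $\max_k|p_k|\le K/m$, where $K$ is an absolute constant.*

*Proof.* By (2) and $n/2\le n-k\le n$, the ratio of any two weights $u_k$ is at most 32. Hence $1/(32m)\le u_k\le32/m$.

Put $h=m^2/n^2$. By (2), we have $0<t_k\le2h$ for all $k$. Moreover, $t_l\le h/8$ for $l\le m/4$, and $t_k\ge9h/32$ for $k\ge3m/4$. Each of these two ranges contains at least $m/8$ indices. Therefore

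$$v=\sum_{l<k}u_lu_k(t_k-t_l)^2\ge\left(\frac m8\cdot\frac1{32m}\cdot\frac{5h}{32}\right)^2=\kappa h^2,$$

where $\kappa>0$ is absolute. Now (4) gives $|p_k|\le(32/m)(1+4/\kappa)$. □

*5.1. Proof of Theorem 1.* Let $g_{ik}=f(x_i)-f(x_{i-k})$, and define

$$F_k=\sum_{i>k}g_{ik}^2,\qquad G_k=\sum_{i>k}g_{ik}(\varepsilon_i-\varepsilon_{i-k}),$$

$$Q_k=\sum_{i>k}\varepsilon_i\varepsilon_{i-k},\qquad L_k=\sum_{i\in B_k}(\varepsilon_i^2-c_i\sigma^2).$$

Expanding the squares in (3), and counting indices as in (2), gives the identity

$$n(2-\rho_k)(z_k-\sigma^2)=F_k+2L-L_k+2G_k-2Q_k. \tag{9}$$

The term $F_k$ is deterministic, and the other terms on the right have mean zero.

Summing over each residue class modulo $k$ shows that $\sum_i|g_{ik}|\le kV$. Since $|g_{ik}|\le V$, it follows that $F_k\le mV^2$. Thus $|Ez_k-\sigma^2|\le mV^2/n$, and (6) follows from $\sum_kp_k=1$ and $\sum_k|p_k|\le K$.

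Next, center (9) and subtract $(2-\rho_k)L$ from both sides. Multiplying by $p_k/(2-\rho_k)$ and summing over $k$, we obtain

$$n\left(\widehat\sigma_j^2-E\widehat\sigma_j^2\right)-L=\sum_k\frac{p_k}{2-\rho_k}(\rho_kL-L_k+2G_k)-2\sum_k\frac{p_k}{2-\rho_k}Q_k. \tag{10}$$

Every coefficient $p_k/(2-\rho_k)$ is at most $K/m$ in absolute value.

For the first sum, independence and the bounds $\rho_k^2\le\rho_k\le2mM/n$ and $S\le nM$ give

$$\|\rho_kL\|^2=\rho_k^2\tau^2S\le2\tau^2mM^2,\qquad \|L_k\|^2=\tau^2\sum_{i\in B_k}c_i^2\le2\tau^2mM^2.$$

Also, $G_k$ is the difference of two centered sums, each with variance at most $\sigma^2MF_k$. As $M\ge1$,

$$\|G_k\|\le2\sigma V\sqrt{Mm}\le2\sigma VM\sqrt m. \tag{11}$$

By the triangle inequality, the first sum in (10) has norm at most $K(3\tau+4\sigma V)M\sqrt m$.

For the second sum, the products $\varepsilon_i\varepsilon_l$ with $l<i$ are pairwise orthogonal, because in two distinct pairs some index occurs exactly once. Hence $Q_1,\ldots,Q_m$ are orthogonal, and the Cauchy–Schwarz inequality gives

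$$\|Q_k\|^2=\sigma^4\sum_{i>k}c_ic_{i-k}\le\sigma^4S. \tag{12}$$

The last term of (10) therefore has norm at most $2K\sigma^2\sqrt{S/m}$. This proves (7). □

*5.2. Proof of Theorem 2.* Since $\sqrt{n/\delta}=n/\sqrt S$ and $S\ge n$, Theorem 1 yields

$$\left\|\sqrt{\frac n\delta}\left(\widehat\sigma_j^2-\sigma^2\right)-\frac L{\sqrt S}\right\|=O\left(\frac1{\sqrt m}+M\sqrt{\frac mn}+\frac m{\sqrt n}\right)\longrightarrow0. \tag{13}$$

Write $L/\sqrt S=\sum_iX_{ni}$, where $X_{ni}=c_iU_i/\sqrt S$ and $U_i=\eta_i^2-\sigma^2$. The $X_{ni}$ are independent and centered, and their variances sum to $\tau^2$. Lindeberg's theorem [11, Theorem 27.2] states that such sums converge in law to $N(0,\tau^2)$ if $\sum_iE[X_{ni}^2;|X_{ni}|>\theta]\to0$ for every $\theta>0$. (The case $\tau=0$ is trivial.) Here

$$\sum_iE\left[X_{ni}^2;\,|X_{ni}|>\theta\right]\le E\left[U_1^2;\,|U_1|>\frac{\theta\sqrt n}{M}\right]\longrightarrow0,$$

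because $EU_1^2<\infty$ and $M^2=o(n)$. Together with (13), this proves (8).

For the last assertion, a function with bounded second derivative on $[0,1]$ has bounded variation. The stated ranges give $m\to\infty$, $m=o(n^{1/2})$, and $mM^2=O(n^{r+2s})=o(n)$. □

*5.3. Proof of Theorem 3.* Applying (5) and Lemma 4 with all $c_i=1$ gives

$$\sum_k\widetilde p_k=1,\qquad \sum_k\widetilde p_kk^2=0,\qquad |\widetilde p_k|\le K/m.$$

Since $2k$ and $n\rho_k$ both lie in $[0,2mM]$, we also have

$$|a_k-1|=\frac{|2k-n\rho_k|}{2(n-k)}\le\frac{2mM}n. \tag{14}$$

(a) Let $J=\frac12\int_0^1f'(x)^2\,dx$. Uniformly in $i$ and $k$, we have $g_{ik}^2=(k/n)^2f'(x_i)^2+O(k^3/n^3)$. As $(f')^2$ is Lipschitz, its average over $x_{k+1},\ldots,x_n$ is $2J+O(k/n)$. Hence

$$Ez_k=\sigma^2+\frac{F_k}{2(n-k)a_k}=\sigma^2+Jt_k+O\left(\frac{k^3}{n^3}\right).$$

Summing against $p_k$ and using (5) gives the bias of $\widehat\sigma_j^2$. Summing against $\widetilde p_ka_k$, and using $a_kt_k=k^2/n^2$ and (14), gives that of $\widehat\sigma_{\rm TW}^2$. For linear $f$ there is no remainder, and the calculation is exact whenever the estimators are defined.

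(b) By (11), (12), and $\|L_k\|\le\|L\|\le\tau\sqrt{nM}$, each random term on the right of (9) has norm $O(\sqrt{nM})$. Thus

$$\max_k\|z_k-Ez_k\|=O\left(\sqrt{M/n}\right). \tag{15}$$

Each estimator is a combination of the $z_k$ whose absolute coefficients sum to at most $2K$. The triangle inequality gives the claim.

(c) If $M=O(1)$, then $S=O(n)$ and the right side of (7) is $o(\sqrt n)$. Hence $n^2\operatorname{Var}(\widehat\sigma_j^2)=\tau^2S+o(n)$. The proof of (7) applies unchanged to $T=\sum_k\widetilde p_kz_k$. By (14) and (15), $\widehat\sigma_{\rm TW}^2-T$ has standard deviation $o(n^{-1/2})$. So $\widehat\sigma_{\rm TW}^2$ has the same variance expansion. □

It remains to match the constants of [5]. In our notation, their coefficients are $d_k=p_k/(w_ka_k)$, and their equation (17) reads

$$C_1=\frac1n\sum_ic_i^2h_i^2,\qquad h_i=\sum_kp_k\,\frac{2-\mathbf 1\{i\in B_k\}}{2-\rho_k}.$$

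We have $|h_i|\le2K$ for all $i$. If $M=O(1)$, then $h_i=1+O(m/n)$ uniformly outside the $2m$ indices of $B_m$. Hence $C_1=\delta+O(m/n)$. The constant $C_2$ is the same expression with $\widetilde p_k$ and $2k/n$ in place of $p_k$ and $\rho_k$, so $C_2=\delta+O(m/n)$ as well.
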